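# On the Gardner formula for the perceptron at small density: trading constraints for fields

Claude

*Autonomous unpublished manuscript*

Let $(J_{ik})$ be independent standard Gaussians, $M=\lfloor\alpha N\rfloor$, and $S_k(\sigma):=N^{-1/2}\sum_{i\le N}J_{ik}\sigma_i$. The conditions $S_k\ge0$ define independent uniform half-spaces with the origin on their boundaries. We count the corners of the cube which lie in all of them:

$$\mathcal N_N:=\#\{\sigma\in\{-1,1\}^N:\ S_k(\sigma)\ge 0\text{ for all }k\le M\}.$$

Write $Z$ for a standard Gaussian, $\varphi$ for its density and $\Phi$ for its distribution function. The replica symmetric equations are

$$q=E\operatorname{th}^2(\sqrt{\alpha r}Z),\qquad r=E\psi_q^2(\sqrt qZ),\qquad \psi_q(x):=\frac1{\sqrt{1-q}}\frac{\varphi(x/\sqrt{1-q})}{\Phi(x/\sqrt{1-q})},\tag{1}$$

and Gardner's formula is

$$\mathrm{RS}(\alpha):=\log2-\frac{\alpha r}2(1-q)+E\log\cosh(\sqrt{\alpha r}Z)+\alpha E\log\Phi\Big(\frac{\sqrt qZ}{\sqrt{1-q}}\Big).$$

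We give a short proof of the following result.

**Theorem** (Gardner–Derrida, Mézard, Talagrand). *There is $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, the system (1) has exactly one solution with $0\le q<1$, and*

$$\lim_{N\to\infty}\frac1N\log\mathcal N_N=\mathrm{RS}(\alpha)\qquad\text{almost surely.}$$

**Remark:** The proof gives a rate. With a numerical constant $K$ and $\log0=-\infty$, for $\alpha\le\alpha_0$, large $N$ and all $x>0$,

$$\mathbb P\big(|\log\mathcal N_N-N\,\mathrm{RS}(\alpha)|>x\sqrt N\big)\le K(x^{-4}+N^{-2}).\tag{2}$$

The almost sure limit follows by Borel–Cantelli, however the different $N$ are coupled.

**Earlier proofs.** The formula comes from the non-rigorous computations of Gardner–Derrida, Mézard and Krauth–Mézard [GD, M, KM]. Talagrand [T1, T2] replaces the indicator of a constraint by $e^{u(S_k)}$, solves the smooth model by the cavity method, and reaches half-spaces through a long approximation argument ([T2], Chapters 2 and 9). Bolthausen [B] proposed taking first and second moments conditionally on the iterates of the Thouless–Anderson–Palmer (TAP) equations. Bolthausen, Nakajima, Sun and Xu [BNSX] carried this out, in 125 pages, for a large class of $u$. A recent preprint [O] gives a variational formula at every density for bounded $u$, which excludes hard constraints.

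**The idea** is to start from independent spins, with $M$ factors $e^{\sqrt rS_k}$, and to turn these factors into constraints one at a time. There are two points.

- To first order in the deviation of the overlap from $q$, a constraint and a field act in the same way on a Gibbs measure. The error is quadratic, so Latała's argument for the Sherrington–Kirkpatrick model ([T2], Section 1.4) becomes a short induction on $k$.
- The jump of the indicator produces only an integrable singularity in the Taylor remainder. We may therefore give a violated constraint the weight $N^{-3}$ from the start, and a union bound removes this weight at the end.

Several ingredients are borrowed. Interpolating towards a field goes back to Guerra and, for diluted models, to Franz and Leone. For perceptrons, Camilli, Contucci, Gerace and Mingione [CCGM] trade patterns for a Gaussian field to obtain upper bounds for bounded Lipschitz $u$, using Ghirlanda–Guerra identities. The Gaussian path $X_t$ below is that of Talagrand's "cavity in $M$" ([T2], Section 2.3). It is also his idea to use small overlaps and Gaussian comparison to bound the mass of a random half-space from below.

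Apart from Gaussian integration by parts, we quote three classical inequalities.

- *Slepian:* for a centered Gaussian vector with unit variances, $\mathbb P(G_1<0,\dots,G_n<0)$ does not decrease when the correlations increase.
- *Hoeffding:* an average of $N$ independent signs exceeds its mean by $x>0$ with probability at most $e^{-Nx^2/2}$.
- *Burkholder:* martingale differences satisfy $\|\sum_k d_k\|_4^2\le K\sum_k\|d_k\|_4^2$.

Throughout, $K$ is a numerical constant which may change from line to line. It does not depend on $\alpha$ or $N$, and neither do the constants in $O(\cdot)$. We take $\alpha$ small and $N$ large.

**The fixed point.** Put $\delta:=1/14$ and $\theta:=\sqrt{\delta/(1-\delta)}=1/\sqrt{13}$. The elementary bound $\varphi(x)/\Phi(x)\le1+|x|$ and $12\theta^2<1$ give

$$E\,\Phi(sZ)^{-12}\le K,\qquad 0\le s\le\theta.\tag{3}$$

The same bound gives $r(q):=E\psi_q^2(\sqrt qZ)\le2(1-q)^{-2}$. Since $\cosh^2x\le e^{x^2}$, every solution of (1) satisfies

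$$1-q=E\cosh^{-2}(\sqrt{\alpha r}Z)\ge(1+2\alpha r)^{-1/2}.$$

Hence $1\le(1-q)^2+4\alpha$, and so $q\le4\alpha\le\delta$.

On $[0,\delta]$ we have $r(q)\le3$. Apply $\frac d{ds}Eg(\sqrt sZ)=\frac12Eg''(\sqrt sZ)$ to $g=\operatorname{th}^2$ and to $g=(\varphi/\Phi)^2$, whose derivatives grow polynomially. It shows that $q\mapsto E\operatorname{th}^2(\sqrt{\alpha r(q)}Z)$ is $K\alpha$-Lipschitz on $[0,\delta]$. Its values lie in $[0,3\alpha]$, so for small $\alpha$ it has exactly one fixed point. From now on $(q,r)$ is this solution.

**The two weights.** For a function $w$ and $0\le t\le1$, write

$$v:=(1-t)(1-q),\qquad w_t(x):=E\,w(x+\sqrt vZ).$$

With $\varepsilon:=N^{-3}$, define the *constraint* $U$ and the *field* $L$ by

$$U(x):=\varepsilon+(1-\varepsilon)\mathbf 1_{x\ge0},\qquad \rho:=E\,(U_0'/U_0)^2(\sqrt qZ),\qquad L(x):=e^{\sqrt\rho\,x}.$$

Then $U_t(x)=\varepsilon+(1-\varepsilon)\Phi(x/\sqrt v)$ for $t<1$, and $L_t(x)=e^{\sqrt\rho\,x+\rho v/2}$. The strength of the field is chosen so that

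$$E\,(w_0'/w_0)^2(\sqrt qZ)=\rho\qquad\text{for both }w=U\text{ and }w=L.\tag{4}$$

We have $U_0'/U_0=(1-\varepsilon/U_0)\psi_q$ and $0\le U_0(x)-\Phi(x/\sqrt{1-q})\le\varepsilon$. By (3), it follows that $0\le r-\rho\le K\varepsilon$ and

$$A:=E\log\frac{U_0}{L_0}(\sqrt qZ)=E\log\Phi\Big(\frac{\sqrt qZ}{\sqrt{1-q}}\Big)-\frac r2(1-q)+O(\varepsilon).\tag{5}$$

**Adding one factor.** Fix a probability measure $\mu$ on $\{-1,1\}^N$, and let $\langle\cdot\rangle$ denote the average over independent samples $\sigma^1,\sigma^2,\dots$ from $\mu$. Put

$$R_{ab}:=\frac1N\sum_i\sigma_i^a\sigma_i^b,\qquad D_{ab}:=R_{ab}-q,\qquad D:=D_{12}.$$

Call $\mu$ *good* if

$$Y(\mu):=\langle\mathbf 1_{R_{12}>\delta}\rangle\le\varepsilon^{14}.$$

Let $S$ be a copy of $S_1$, independent of $Z$. For $w\in\{U,L\}$, let $\mu^w$ be the probability measure proportional to $w(S(\sigma))\mu(\sigma)$, with averages $\langle\cdot\rangle^w$. We join $S$ to a variable which does not depend on $\sigma$:

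$$X_t(\sigma):=\sqrt t\,S(\sigma)+\sqrt{(1-t)q}\,Z,\qquad W_t:=\langle w_t(X_t)\rangle.$$

The variance of $X_t(\sigma)$ is $1-v$.

**Lemma 1.** *If $\mu$ is good, then for $w\in\{U,L\}$, $0\le t\le1$ and every $\sigma$,*

$$\mathbb E\,w_t(X_t(\sigma))^{12}\le K,\qquad\mathbb E\,W_t^{-12}\le K.$$

*Proof.* For the field, use $\mathbb E L_t(X_t(\sigma))^{\pm12}\le K$ and Jensen's inequality. For the constraint, the first bound holds as $U\le1$. For the second, write $W_t=1-(1-\varepsilon)V$. Then $0\le V\le1$ and

$$\mathbb EV^n=\big\langle\mathbb P(G_1<0,\dots,G_n<0)\big\rangle,\qquad G_a:=X_t(\sigma^a)+\sqrt v\,\xi_a,$$

where the $\xi_a$ are new independent standard Gaussians. The $G_a$ have unit variances and correlations $tR_{ab}+(1-t)q$. If $R_{ab}\le\delta$ for all $a<b$, Slepian's inequality compares them with $\sqrt\delta Z+\sqrt{1-\delta}\,\xi_a$. Therefore

$$\mathbb EV^n\le E(1-\Phi(\theta Z))^n+\binom n2Y(\mu).$$

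Insert this into the power series of $(1-x)^{-12}$, whose coefficients are positive:

$$\mathbb EW_t^{-12}\le E\,\Phi(\theta Z)^{-12}+78\,\varepsilon^{-14}Y(\mu)\le K.\qquad\square$$

The next lemma is the main step.

**Lemma 2.** *There is a numerical constant $K_0$ such that, for good $\mu$ and all $\lambda\ge0$,*

$$\mathbb E\langle e^{\lambda D^2}\rangle^U\le\mathbb E\langle e^{(\lambda+K_0)D^2}\rangle^L,\tag{6}$$

$$\big|\mathbb E\log\langle U(S)\rangle-\mathbb E\log\langle L(S)\rangle-A\big|\le K_0\,\mathbb E\langle D^2\rangle^L.\tag{7}$$

*Proof.* Let $w\in\{U,L\}$. For a function $F$ of $n$ samples and a multi-index $j=(j_1,\dots,j_n)$, put

$$\Psi_t(F,j):=\mathbb E\big[W_t^{-n}\langle F\,\Pi_j\rangle\big],\qquad \Pi_j:=\prod_{a\le n}w_t^{(j_a)}(X_t(\sigma^a)).$$

Appending zeros to $j$ does not change $\Psi_t$.

*Differentiation.* Let $0<t<1$. Consider a smooth function $\Gamma$ of finitely many variables $y_a=w_t^{(i_a)}(X_t(\tau^a))$, where the configurations $\tau^a$ need not be distinct. Primes on $y_a$ denote further derivatives of $w_t$. The covariance of $X_t(\tau^a)$ and $X_t(\tau^b)$ has $t$-derivative $\tau^a\cdot\tau^b/N-q$, so Gaussian integration by parts gives

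$$\frac d{dt}\mathbb E\,\Gamma(y)=\frac12\sum_{a,b}\Big(\frac{\tau^a\cdot\tau^b}N-q\Big)\mathbb E\big[\partial_a\partial_b\Gamma(y)\,y_a'y_b'\big].$$

Here the additional terms $\frac{1-q}2\mathbb E[\partial_a\Gamma\,y_a'']$ have cancelled, because $\partial_tw_t=-\frac{1-q}2w_t''$.

We apply this to $\log W_t$ and to $W_t^{-n}\Pi_j$. All terms are integrable, since $U_t\ge\varepsilon$ has bounded derivatives and $L_t$ is an exponential. The function $W_t$ is linear in the variables $w_t(X_t(\tau))$, and $\Pi_j$ is linear in each of its factors. With $e_a$ the unit multi-indices, we obtain

$$\frac d{dt}\mathbb E\log W_t=-\frac12\Psi_t(D,e_1+e_2),\qquad
\frac d{dt}\Psi_t(F,j)=\sum_{a<b\le n+2}c_{ab}\Psi_t(FD_{ab},j+e_a+e_b).\tag{8}$$

The nonzero coefficients are $c_{ab}=1$ for $b\le n$, $c_{a,n+1}=-n$ for $a\le n$, and $c_{n+1,n+2}=n(n+1)/2$.

We now treat two cases together:

- $F=e^{\lambda D^2}$ and $g(t)=\Psi_t(F,0)$, so that $g(0)=\langle F\rangle$ and $g(1)=\mathbb E\langle F\rangle^w$;
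- $F=1$ and $g(t)=\mathbb E\log W_t$, so that $g(0)=E\log w_0(\sqrt qZ)$ and $g(1)=\mathbb E\log\langle w(S)\rangle$.

By dominated convergence, $g$ is continuous on $[0,1]$ and $g'$ extends continuously to $t=0$.

*First order.* Since $X_0=\sqrt qZ$ does not depend on $\sigma$, (4) gives

$$\Psi_0(FD_{ab},e_a+e_b)=\rho\,\langle FD_{ab}\rangle,\qquad a<b.$$

By (8), **$g'(0)$ is the same for the constraint and for the field.**

*Second order.* Using (8) twice, $g''(t)$ is a fixed linear combination of terms $\Psi_t(FD_{ab}D_{a'b'},j)$ on six samples, with $a<b$, $a'<b'$ and $j=e_a+e_b+e_{a'}+e_{b'}$. The entries of $j$ are at most $2$ and add up to $4$. Fix the six samples. By Cauchy–Schwarz and Lemma 1,

$$\mathbb E\big[W_t^{-6}|\Pi_j|\big]\le K(\mathbb E\,\Pi_j^2)^{1/2}.$$

For the field, $L_t^{(i)}=\rho^{i/2}L_t$, so $\mathbb E\,\Pi_j^2\le K$ by Hölder's inequality and Lemma 1. For the constraint, $U_t\le1$ and $|U_t^{(i)}(x)|\le v^{-i/2}e^{-x^2/(4v)}$ for $i=1,2$. Keeping just one of these Gaussian factors gives

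$$\mathbb E\,\Pi_j^2\le v^{-4}\,Ee^{-(1-v)Z^2/(2v)}=v^{-7/2}.$$

For both weights, therefore,

$$|\Psi_t(FD_{ab}D_{a'b'},j)|\le K(1-t)^{-7/4}\langle F\,|D_{ab}D_{a'b'}|\rangle.$$

The variables $D_{ab}$ and $D_{a'b'}$ have the law of $D$. So Hölder's inequality gives $\langle D^{2p}|D_{ab}D_{a'b'}|\rangle\le\langle D^{2p+2}\rangle$ for every integer $p\ge0$. Expanding $F$ in powers of $D^2$, we conclude that $|g''(t)|\le K(1-t)^{-7/4}\langle FD^2\rangle$. By Taylor's formula,

$$|g(1)-g(0)-g'(0)|\le\int_0^1(1-t)|g''(t)|\,dt\le K\langle FD^2\rangle,\tag{9}$$

because $(1-t)^{-3/4}$ is integrable.

*Comparison.* For fixed $\sigma^1,\sigma^2$, two applications of Jensen's inequality give

$$\mathbb E\frac{L(S(\sigma^1))L(S(\sigma^2))}{\langle L(S)\rangle^2}\ge\exp\big(-2\,\mathbb E\log\langle L(S)\rangle\big)\ge e^{-\rho}\ge e^{-3}.$$

Hence $\langle FD^2\rangle\le e^3\,\mathbb E\langle FD^2\rangle^L$. Now subtract the expansions (9) for $U$ and for $L$, so that $g'(0)$ cancels. In the second case we get (7). In the first we get $\mathbb E\langle F\rangle^U\le\mathbb E\langle(1+K_0D^2)F\rangle^L$, which implies (6). $\square$

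It remains to see that the measures we meet are good. Put $\gamma:=1/1000$.

**Lemma 3.** *Fix $I\subset\{1,\dots,M\}$ and weights $w^{[k]}\in\{U,L\}$, $k\in I$. For small $\alpha$ and large $N$, uniformly in these choices, the measure proportional to $\prod_{k\in I}w^{[k]}(S_k(\sigma))$ is good with probability at least $1-e^{-2\gamma N}$.*

*Proof.* If $\mu$ is good, Hölder's inequality and Lemma 1 give $\mathbb E[w(S(\sigma^1))w(S(\sigma^2))W_1^{-2}]\le K_1$ for all $\sigma^1,\sigma^2$, with a numerical constant $K_1\ge1$. Thus $\mathbb EY(\mu^w)\le K_1Y(\mu)$. For $\bar Y:=\min(1,\varepsilon^{-14}Y)$, we deduce

$$\mathbb E\bar Y(\mu^w)\le K_1\bar Y(\mu)\qquad\text{for every }\mu,$$

since $\bar Y(\mu)=1$ when $\mu$ is not good. By Hoeffding's inequality, the uniform measure has $Y\le e^{-\delta^2N/2}=e^{-N/392}$. Add the factors one at a time. The final measure fails to be good with probability at most $K_1^{\alpha N}N^{42}e^{-N/392}\le e^{-N/500}$. $\square$

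**Proof of the theorem.** For $0\le k\le M$, put

$$T_k:=\log\sum_\sigma\ \prod_{l\le k}U(S_l(\sigma))\prod_{k<l\le M}L(S_l(\sigma)).$$

Let $\mu_k$ be the corresponding Gibbs measure, with averages $\langle\cdot\rangle_k$. For $k\ge1$, let $\nu_k$ be the Gibbs measure obtained by omitting the $k$-th factor. It is independent of $S_k$, and with $S=S_k$,

$$\mu_k=\nu_k^U,\qquad\mu_{k-1}=\nu_k^L.$$

*Step 1: the overlap.* Take $\alpha\le\gamma/(2K_0)$, and set

$$\lambda_k:=\gamma N-K_0k\ge\gamma N/2,\qquad\Lambda_k:=\mathbb E\langle e^{\lambda_kD^2}\rangle_k.$$

Condition on $\nu_k$. Use (6) if it is good, and $D^2\le(1+\delta)^2\le3/2$ otherwise. By Lemma 3,

$$\Lambda_k\le\Lambda_{k-1}+e^{-2\gamma N}e^{3\gamma N/2}.$$

The measure $\mu_0$ is a product measure, with independent centered Gaussian external fields of variance $\rho M/N=\alpha r+O(1/N)$. Under $\mathbb E\langle\cdot\rangle_0$, the signs $\sigma_i^1\sigma_i^2$ are therefore independent, with mean

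$$E\operatorname{th}^2(\sqrt{\rho M/N}\,Z)=q+O(1/N).$$

Since $2\gamma<1/2$, Hoeffding's inequality gives $\Lambda_0\le K$. Hence $\Lambda_k\le K$ for all $k$, and

$$\mathbb E\langle D^2\rangle_k\le\Lambda_k/\lambda_k\le K/N.\tag{10}$$

*Step 2: the mean.* With averages taken under $\nu_k$,

$$T_k-T_{k-1}=\log\langle U(S_k)\rangle-\log\langle L(S_k)\rangle.$$

Whatever $\nu_k$ is, the first logarithm lies in $[\log\varepsilon,0]$, and the conditional mean of the second lies in $[0,\rho/2]$ by Jensen's inequality. Also $|A|\le K$. So (7), (10) and Lemma 3 give

$$|\mathbb ET_k-\mathbb ET_{k-1}-A|\le K_0\,\mathbb E\langle D^2\rangle_{k-1}+Ke^{-2\gamma N}\log N\le K/N.$$

Summing over $k$ and using (5),

$$\mathbb ET_M=N\,E\log\big(2\cosh(\sqrt{\rho M/N}\,Z)\big)+MA+O(1)=N\,\mathrm{RS}(\alpha)+O(1).\tag{11}$$

*Step 3: the fluctuations.* Omit the $k$-th factor from $\mu_M$, and let $B_k\in[\varepsilon,1]$ be the average of $U(S_k)$ under the resulting measure. By Lemmas 1 and 3,

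$$\mathbb EB_k^{-1}\le K+\varepsilon^{-1}e^{-2\gamma N}\le K.\tag{12}$$

Let $\mathbb E_k$ be the conditional expectation given $S_1,\dots,S_k$. Since $T_M-\log B_k$ does not involve $S_k$,

$$d_k:=(\mathbb E_k-\mathbb E_{k-1})T_M=(\mathbb E_k-\mathbb E_{k-1})\log B_k.$$

By (12), $\|d_k\|_4\le2\|\log B_k\|_4\le K$. Burkholder's inequality and (11) yield

$$\|T_M-N\,\mathrm{RS}(\alpha)\|_4\le K\sqrt N.\tag{13}$$

*Step 4: hard constraints.* A configuration satisfying all the constraints has weight $1$ in the sum defining $T_M$. Hence

$$0\le1-\mathcal N_Ne^{-T_M}=\mu_M(S_k<0\text{ for some }k)\le\sum_{k\le M}\frac\varepsilon{B_k}.$$

By (12), the right side has mean at most $KN^{-2}$. Outside an event of probability $KN^{-2}$ it is at most $1/2$, and then $|\log\mathcal N_N-T_M|\le\log2$. Together with (13) and Markov's inequality, this proves (2) and the theorem. $\square$

## Remarks:

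**a)** The two equations in (1) have separate roles. The equation for $r$ matches the first derivatives in Lemma 2. The equation for $q$ starts the induction in Step 1. The number of spins never changes, and no overlap of the variables $u'(S_k)$ has to be controlled. The TAP iteration of [B], and its convergence, play no part.

**b)** The proof extends to factors $e^{u(S_k)}$ when $e^u=\mathbf 1_{[\kappa,\infty)}$, $\kappa\in\mathbb R$, or when $u$ is bounded and measurable. In the formula, $\Phi(x/\sqrt{1-q})$ becomes $Ee^{u(x+\sqrt{1-q}Z)}$ and $\psi_q$ becomes its logarithmic derivative. One takes the solution of (1) with $q\le\delta$, given by the same contraction argument. The constants, including $\alpha_0$, now depend on $u$.

For a margin $\kappa$, the argument of $\Phi$ in (3) is shifted by a bounded amount, and $\mathbb Ee^{-(X_t(\sigma)-\kappa)^2/(2v)}\le\sqrt v$ still holds. The rest is unchanged.

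For bounded $u$, normalize so that $u\le0$ and take $U=e^u$. Then $W_t\ge\inf U>0$, Step 4 is not needed, and $U_t(X_t(\sigma))\to U(S(\sigma))$ in $L^2$ as $t\to1$. Only (9) needs a new argument. At least two factors of $\Pi_j$ are differentiated, and $|U_t^{(i)}|\le Kv^{-i/2}$. Thus

$$\mathbb E|\Pi_j|\le Kv^{-1}(m_1+vm_2),\qquad m_i:=E\,U_t^{(i)}(\sqrt{1-v}\,Z)^2.$$

If $a_n$ are the coefficients of $U$ in the orthonormal Hermite basis, then $m_1=\sum_n na_n^2(1-v)^{n-1}$ and $m_2=\sum_n n(n-1)a_n^2(1-v)^{n-2}$. Hence $\int_0^{1-q}(m_1+vm_2)\,dv\le2\sum_na_n^2\le2$, which gives (9).

**c)** The method has two limitations. Lemma 1 uses that the allowed set is a half-line, so we do not recover all the activation functions of [BNSX]. Also, the constants are crude and $\alpha_0$ is very small, so nothing is claimed near the capacity.
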